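# How Early Can I Know What to Pay Bob? Forecasting the Optimum of Large Coverage Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online incentive mechanisms for crowdsourced sensing pay a user its marginal value divided by a density threshold. A good threshold is determined by the offline optimum, which depends on users who have not yet arrived. We ask how early this optimum can be forecast. We assume independent uniform arrival times and a large market, in which no user is worth more than $1/\omega$ of the optimum.

For every weighted coverage function and all sufficiently large $\omega$, the first $(\log\omega)^{-c(\varepsilon)}$ fraction of the users determines the optimum within a factor $2+\varepsilon$, with probability $1-\varepsilon$. No bound on the number of users, their task sets or their overlaps is needed. Any constant factor requires a fraction $\Omega(1/\log\omega)$, and this is tight when users cover intervals of a road. For submodular functions given by value queries, a constant fraction is required. For large coverage markets with known $\omega$, the forecast yields a cost- and time-truthful, $(3+\varepsilon)$-competitive mechanism that fixes one threshold after a vanishing part of the campaign and never revises a payment.

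## I. Introduction

In mobile crowdsourced sensing, a crowdsourcer with a budget $B$ and a deadline $T$ buys data from smartphone users who come and go. The standard mechanism has two stages. It rejects a first batch of users and uses them to estimate the offline optimum OPT. It then prices the remaining users with a density threshold of order $\mathrm{OPT}/B$ [2], [3].

Zhao, Li and Ma [1] object that this leaves a constant fraction of the crowd with no chance of winning. Their mechanisms OMZ and OMG instead recompute the threshold whenever the elapsed time doubles. Since prices can then rise, OMG revises the payments of earlier winners.

The early thresholds can be far from the right one. Take $\omega$ unit tasks and users of negligible cost who cover one task each. Let each task have one user in a first market, and very many users in a second. Both optima equal $\omega$, but the thresholds that OMZ computes at time $sT$ differ by a factor of about $1/s$.

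We ask whether such an error is unavoidable: *how short can the sampling stage be if it must predict the optimum?* The answer depends on the value function.

| Value function | Smallest fraction giving a constant-factor forecast |
|---|---|
| Sparse coverage, such as road intervals | $\Theta(1/\log\omega)$ |
| Arbitrary weighted coverage | $(\log\omega)^{-\Theta(1)}$ |
| Monotone submodular, by value queries | $\Omega(1)$ |

The second row is our main result. With zero costs, forecasting OPT is a form of the unseen species problem, where extrapolation by a logarithmic factor is possible [9]–[11]. With costs, we must predict the outcome of an optimization over users who are almost all unseen. Scaling up the optimum of the sample loses a factor $1/s$. To our knowledge, no constant-factor estimate from a vanishing fraction was known.

The main idea is to imitate the greedy algorithm by a polynomial iteration with only $O(\log(1/s))$ rounds. After a pruning step, its output is a *signed* coverage function with controlled coefficients. Such a function can be extrapolated like a species count. The results are asymptotic, and our constants are not practical.

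Section II gives the model. Sections III and IV treat the sparse case and the general case. Section V gives the lower bounds, Section VI reviews related work, and Section VII concludes.

## II. System Model and Problem Formulation

Each task $j$ has a known weight $w_j>0$. An adversary fixes a finite set $\mathcal U$ of users, whose size is unknown. User $i$ has a verifiable task set $\Gamma_i$ and a private cost $c_i\in[0,B]$.

The value $V(S)$ is the weight of $\bigcup_{i\in S}\Gamma_i$. We write $V_i(S)=V(S\cup\{i\})-V(S)$ and $c(S)=\sum_{i\in S}c_i$. Let
$$\mathrm{OPT}=\max\{V(S):c(S)\le B\},\qquad v_{\max}=\max_i V(\{i\}).$$
The market is *$\omega$-large* if $0<v_{\max}\le \mathrm{OPT}/\omega$. Unit weights give the coverage model simulated in [1]. Section IV also treats higher coverage requirements.

Arrival times $a_i$ are independent and uniform on $[0,T]$. Departure times $d_i\ge a_i$ are arbitrary. As in [1], a user may report any bid in $[0,B]$ and any subinterval of $[a_i,d_i]$.

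A mechanism is *truthful* if reporting the true cost and interval is a dominant strategy for every outcome of its coins. It satisfies *consumer sovereignty* if every user wins with a sufficiently small positive bid. It is *$\alpha$-competitive* if its expected value is at least $\mathrm{OPT}/\alpha$.

**Definition 1.** An *$s$-sample* contains each user independently with probability $s$, and reveals the task sets and costs of its members. A number $F$ computed from it is a *$\beta$-forecast* if $\mathrm{OPT}/\beta\le F\le\mathrm{OPT}$.

The users who arrive by time $sT$ form an $s$-sample.

**Lemma 1.**
(a) Every set $S$ satisfies $V(S)\le(\mathrm{OPT}+v_{\max})\max\{1,c(S)/B\}$.
(b) Let $W$ be the weight of a union of independent random task sets, each of weight at most $v_{\max}$. Then $\operatorname{Var}W\le v_{\max}\mathbb EW$.

*Proof.* (a) Suppose $c(S)>B$, and order $S$ greedily by marginal value per cost, with free users first. The shortest prefix costing more than $B$ has value at most $\mathrm{OPT}+v_{\max}$. Its value per cost is at least that of $S$.

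(b) Deleting one set lowers $W$ by at most $v_{\max}$, and these decreases sum to at most $W$. Apply the Efron–Stein inequality. ∎

## III. Online Mechanism under the Sparse Case

**Definition 2.** A market is *$\kappa$-sparse* if every $G\subseteq\mathcal U$ contains a subset $G'$ with $V(G')\ge V(G)/\kappa$ and $\sum_{i\in G'}V(\{i\})\le\kappa V(G')$.

Taking $G'$ to be a minimal subcover gives two examples. Intervals of a road are 2-sparse for any weights. Unit-weight markets with $|\Gamma_i|\le\kappa$, such as the one simulated in [1], are $\kappa$-sparse.

### A. Mechanism Design

Our mechanism works with any forecaster. Its parameters are $\varepsilon$, a rate $s\le\varepsilon^2$ and the forecast factor $\beta$. A user wins exactly when its bid is at most its offer, and is then paid the offer.

**Algorithm 1: Online Mechanism with a Forecast (OMF)**

1. Mark each user independently with probability $\varepsilon$, and put $t_0=sT/\varepsilon$. Give the $r$-th arrival the *token price* $\varepsilon B/(r(r+1))$, breaking ties by identifier.
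2. Offer a marked user its token price on arrival. Offer an unmarked user who leaves before $t_0$ its token price on departure.
3. At time $t_0$, compute $F$ from the marked users who have arrived. They form an $s$-sample. Set $\rho^*=\beta F/((\beta+1)B)$, $S=\emptyset$ and $B'=(1-\varepsilon)B$.
4. Treat each remaining user $i$ in arrival order, at the later of $t_0$ and its arrival. Offer its token price plus $\min\{V_i(S)/\rho^*,B'\}$. If it wins, add it to $S$ and deduct the second term from $B'$. If $F=0$, the second term is zero.

Our forecasters use the following form of Chebyshev extrapolation (cf. [11]). Every function $\Phi:2^G\to\mathbb R$ has a unique expansion
$$\Phi(A)=\sum_{H\subseteq G}\alpha_H\mathbf 1[A\cap H=\emptyset].$$
Put $\|\Phi\|=\sum_{H\neq\emptyset}|\alpha_H|$.

**Lemma 2.** Let $0<\sigma\le1/2$, and let $D\ge1$ be an integer. Suppose that for every $t$, the value of $\Phi$ on a $t$-sample of $G$ has standard deviation at most $\Delta$. Then $D+1$ evaluations of $\Phi$ on subsets of a $\sigma$-sample give an estimate $\hat\Phi$ with
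$$|\mathbb E\hat\Phi-\Phi(G)|\le2e^{-\sqrt{D\sigma}}\|\Phi\|,\qquad \operatorname{sd}(\hat\Phi)\le10^D\Delta .$$
The estimate is a linear combination of the evaluations, with absolute coefficients summing to at most $10^D$.

The proof is in Appendix A.

**Algorithm 2: Forecast for $\kappa$-sparse markets**

1. For each integer power $g$ of 2, let $G_g=\{i:V(\{i\})\ge gc_i/B\}$.
2. Estimate $V(G_g)$ by Lemma 2 with $\sigma=s$ and $D=\lceil5/s\rceil$. Accept $g$ if the estimate is at least $g$.
3. Return the largest accepted guess divided by $4\kappa$.

Here and in Algorithm 3, we only try guesses between the largest value of a sampled user and $10^D+1$ times the value of the sample. Larger guesses cannot be accepted, and the analysis does not need smaller ones. If no guess is accepted, we return 0.

### B. Mechanism Analysis

**Lemma 3.** OMF is individually rational, budget feasible and truthful, and satisfies consumer sovereignty.

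*Proof.* Token prices are positive and sum to at most $\varepsilon B$. The other payments sum to at most $(1-\varepsilon)B$. Each user receives one offer, which does not depend on its bid. It remains to show that a false interval cannot raise this offer.

Delay cannot raise the token price, which settles the case of marked users. An unmarked user has no influence on $\rho^*$. If it delays, the users originally ahead of it are treated as before. After them $S$ only grows and $B'$ only shrinks, so its offer cannot rise. Leaving early can only forfeit the second term of the offer. ∎

**Lemma 4.** Suppose the market is $\omega$-large with $\omega\ge\varepsilon^{-3}$, and $F$ is a $\beta$-forecast with probability at least $1-\delta$. Then with probability at least $1-\delta-\varepsilon$, OMF obtains value at least $(\frac1{\beta+1}-3\varepsilon)\mathrm{OPT}$, whatever the departure times.

*Proof.* Let $O'$ consist of the unmarked members of an optimal set who arrive after $t_0$. Then $\mathbb EV(O')\ge(1-2\varepsilon)\mathrm{OPT}$. By Lemma 1(b), $V(O')\ge(1-3\varepsilon)\mathrm{OPT}$ except with probability $\varepsilon$.

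A $\beta$-forecast gives $\frac1{\beta+1}\mathrm{OPT}\le\rho^*B\le\frac\beta{\beta+1}\mathrm{OPT}$. If $V_i(S)/\rho^*>B'$ at some offer, then $V(S)\ge(1-\varepsilon)\rho^*B-v_{\max}$. Otherwise every $i\in O'\setminus S$ has $V_i(S)\le\rho^*c_i$ at the end, so $V(S)\ge V(O')-\rho^*B$. Either bound gives the claim. ∎

**Theorem 1.** Let $s\le1/2$ and $\ln\omega\ge50/s$. In every $\kappa$-sparse, $\omega$-large market, Algorithm 2 returns a $24\kappa$-forecast with probability $1-O(\omega^{-1/2})$. Hence, for known $\kappa$ and sufficiently large known $\omega$, OMF is $O(\kappa)$-competitive with $t_0=O(\kappa T/\log\omega)$.

*Proof.* On subsets of $G_g$ we have $\|V\|=V(G_g)$. Also $100^D\le100\sqrt\omega$. By Lemmas 1(b) and 2, the estimate has bias at most $V(G_g)/4$ and variance at most $100\,\mathrm{OPT}\,V(G_g)/\sqrt\omega$.

Optimal users outside $G_g$ are worth at most $g$ in total. So the guess in $(\mathrm{OPT}/6,\mathrm{OPT}/3]$ has $V(G_g)\ge\frac23\mathrm{OPT}\ge2g$. By Chebyshev's inequality, it is rejected with probability $O(\omega^{-1/2})$.

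Now let $g>4\kappa\,\mathrm{OPT}$, and take $G'\subseteq G_g$ from Definition 2. Then $c(G')/B\le\kappa V(G')/g$, so Lemma 1(a) forces $V(G')\le2\,\mathrm{OPT}$. Thus $V(G_g)<g/2$, and $g$ is accepted with probability $O(\mathrm{OPT}/(g\sqrt\omega))$. These probabilities sum to $O(\omega^{-1/2})$.

For the last claim, take $s=50/\ln\omega$ and $\varepsilon=1/(200\kappa)$ in Lemma 4. ∎

## IV. Online Mechanism under the General Case

Algorithm 2 fails without sparsity. Many users may look cheap only because they share one heavy task, while their other tasks are far too expensive to buy. We therefore need marginal values relative to users we have not seen.

### A. Mechanism Design

We keep OMF and replace the forecaster. Fix a sufficiently large integer $k$. For $s\le1/2$, put
$$\sigma=\frac s2,\qquad\eta=\frac1{16k^4},\qquad\theta=\frac{\sigma^2}{k^3},\qquad R=\left\lceil\frac{\ln(1/(\eta\theta))}{\ln(1+\eta/2)}\right\rceil .$$
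Note that $R=O_k(\log(1/s))$. By labelling the members of the $s$-sample at random, generate two independent $\sigma$-samples $U_1$ and $U_2$. Consider a guess $g$, and let $\rho=g/B$.

*Pruning.* Start with $P=\emptyset$ and scan $U_1$ in order of identifiers. Add $i$ to $P$ if $V_i(P)>0$ and $V_i(P)\ge\rho c_i$. If $V(P)$ reaches $g$, *stop* and put $G=\emptyset$. Otherwise define the *survivors*
$$G=\{i\in\mathcal U:V_i(P)>0,\ V_i(P)\ge\rho c_i\}.$$
The set $G$ is unknown, but we can recognize its members in $U_2$.

For $i\in G$, let $\Gamma'_i$ be its tasks not covered by $P$. Put $v_i=V_i(P)$ and $\gamma_i=\rho c_i/v_i\in[0,1]$. Let $N_j$ be the number of survivors with $j\in\Gamma'_i$. Sums over tasks now run over those with $N_j\ge1$. Write
$$M_p=\sum_jw_jN_j^p .$$

*Iteration.* For $A\subseteq G$, we maintain a purchase rate $x_i$ and a normalizer $u_i$ for each survivor, and a discount $y_j$ for each task. With $A_j=\{i\in A:j\in\Gamma'_i\}$, abbreviate
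$$\varphi_j=\frac1{1+\theta|A_j|},\qquad \ell_j=\varphi_j\sum_{i\in A_j}x_i,\qquad f_i=\sum_{j\in\Gamma'_i}\frac{w_j}{v_i}y_j^{k+1}.$$
Start from $x_i=\eta\theta$, $y_j=1$ and $u_i=1/(1+\gamma_i^k)$. Perform $R$ rounds of
$$x_i^+=\frac{x_iu_if_i^k}{1-\eta},\qquad y_j^+=y_j(1-y_j\ell_j),\qquad u_i^+=u_i\Big(2-u_i\big((f_i^+)^k+\gamma_i^k\big)\Big),$$
where $f^+$ is computed from $y^+$. The output is
$$\Psi(A)=\sum_jw_j(1-y_j^k).$$
Given $P$, it can be computed from the users in $A$ alone, and $0\le\Psi(A)\le V(A)$.

The rate $x_i$ grows while the discounted value $v_if_i$ clearly exceeds $\rho c_i$. The update of $u_i$ is one Newton step toward $1/(f_i^k+\gamma_i^k)$. It replaces a division, so that each round has bounded degree.

**Algorithm 3: Forecast for arbitrary coverage**

1. For each integer power $g$ of $1+1/k$, run the pruning on $U_1$.
2. Compute an estimate $\hat\Psi$ of $\Psi(G)$ from $U_2\cap G$ by Lemma 2, with $D$ as in the proof of Theorem 2. If $G=\emptyset$, then $\hat\Psi=0$.
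3. Accept $g$ if $V(P)+\hat\Psi\ge g$.
4. Return the largest accepted guess divided by $1+10/k$.

### B. Mechanism Analysis

We show in turn that pruning controls overlaps, that the iteration tests the guess, and that its output can be extrapolated. The three proofs are in Appendices B, C and D.

**Lemma 5.** For every guess, $V(P)\le\mathrm{OPT}+v_{\max}$. Moreover, $\mathbb EM_p\le2\,p!\,\sigma^{-p-1}\mathrm{OPT}$ for all integers $p\ge1$.

**Lemma 6.** Suppose $\omega\ge k^4$, $g\ge\mathrm{OPT}/3$, the pruning does not stop, and $\theta M_1\le g/k$. Let $Y=V(P)+\Psi(G)$.
(a) If $Y\ge(1-1/k)g$, then $g\le(1+10/k)\mathrm{OPT}$.
(b) If $Y\le(1+1/k)g$, then $\mathrm{OPT}\le\beta_kg$, where $\beta_k$ depends only on $k$ and tends to 2.

**Lemma 7.** There is an integer $K=K(k,s)\le s^{-O_k(1)}$ such that, for every outcome of the pruning,
$$\|\Psi\|\le4^KM_{2K+3}.$$
For every $t$, the value of $\Psi$ on a $t$-sample of $G$ has standard deviation at most $4^K\sqrt{v_{\max}M_{2K+3}}$.

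**Theorem 2.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $s\le1/2$ and $\ln\omega\ge s^{-C}$. In every $\omega$-large weighted coverage market, Algorithm 3 returns a $(2+\varepsilon)$-forecast with probability at least $1-\varepsilon$. For fixed $\varepsilon$, its number of arithmetic operations is polynomial in $1/s$ and the size of the sample.

*Proof.* Put
$$\Lambda=\ln\big(2\cdot16^K(2K+3)!\,\sigma^{-2K-4}\big),\qquad D=\big\lceil(\Lambda+\ln(2k^3))^2/\sigma\big\rceil .$$
Both are at most $s^{-O_k(1)}$. Lemma 5 gives $16^K\mathbb EM_{2K+3}\le e^\Lambda\mathrm{OPT}$. Apply Lemmas 2 and 7 conditionally on $U_1$, and then average:
$$\mathbb E|\hat\Psi-\Psi(G)|\le\frac{\mathrm{OPT}}{k^3}+\frac{10^De^{\Lambda/2}}{\sqrt\omega}\mathrm{OPT}\le\frac{2\,\mathrm{OPT}}{k^3}.$$
The last step, and $\omega\ge k^4$, hold when $C$ is large in terms of $k$. Lemma 5 also gives $\mathbb E[\theta M_1]\le2\,\mathrm{OPT}/k^3$.

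Call $g$ *bad* if $|\hat\Psi-\Psi(G)|>g/k$ or $\theta M_1>g/k$. By Markov's inequality, this has probability at most $4\,\mathrm{OPT}/(k^2g)$. So, except with probability $12(k+1)/k^2$, no guess $g\ge\mathrm{OPT}/3$ is bad. Assume this event.

Every accepted guess $g\ge\mathrm{OPT}/3$ is at most $(1+10/k)\mathrm{OPT}$. This follows from Lemma 5 if the pruning stops, and from Lemma 6(a) otherwise.

The largest guess strictly below $\mathrm{OPT}/\beta_k$ is at least $\mathrm{OPT}/((1+1/k)\beta_k)\ge\mathrm{OPT}/3$. It is accepted, because either the pruning stops or Lemma 6(b) gives $Y>(1+1/k)g$.

The output is therefore a forecast with factor $(1+1/k)(1+10/k)\beta_k$. Choose $k$ large in terms of $\varepsilon$. For a sample of $n'$ users there are $O(k(D+\log n'))$ guesses, each needing $D+1$ runs of $R$ rounds. ∎

Take $s=(\ln\omega)^{-1/C}$, apply Lemmas 3 and 4, and rescale $\varepsilon$. This gives the following.

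**Theorem 3.** For every $\varepsilon>0$ there is $c>0$ such that the following holds for sufficiently large known $\omega$. OMF fixes its only threshold by time $T/(\ln\omega)^c$ and is $(3+\varepsilon)$-competitive on $\omega$-large weighted coverage markets. On every input it is individually rational, budget feasible and truthful, and satisfies consumer sovereignty.

Sovereignty itself comes from the token prices. What the forecast adds is that full prices start after a vanishing part of the campaign, for all but an arbitrarily small marked fraction of the users.

*Coverage requirements.* In [1], task $j$ may count up to $r_j$ times. Split it into $r_j$ unit slots, and give each user an independent uniform slot of each of its tasks. No set gains value, and the values of single users are unchanged. Since
$$r\big(1-(1-1/r)^n\big)\ge(1-1/e)\min\{r,n\},$$
an optimal set keeps at least a $1-1/e$ fraction of its value in expectation. Its new value is concentrated by Lemma 1(b). So Theorem 2 holds for arbitrary known $r_j$ with the factor $2e/(e-1)+\varepsilon$.

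## V. Lower Bounds

Call a mechanism *two-stage* if it hires nobody up to time $sT$, then fixes a possibly random threshold $\rho$, and afterwards makes only offers $\min\{V_i(S)/\rho,\text{remaining budget}\}$. OMF without its token prices is of this form, and Lemma 4 does not use those prices.

**Theorem 4.** Let $\omega$ be sufficiently large and $s\ge1/\omega$. Consider either of the following classes of $\omega$-large markets:

- markets in which each user covers one unit-weight task, with $L=1/(3s\ln\omega)$;
- monotone submodular markets accessed by value queries on arrived users, with $L=1/s$.

Suppose $L\ge10$. Then:
(a) for $\beta<L/10$, no algorithm returns a $\beta$-forecast with probability $2/3$ throughout the class;
(b) every two-stage mechanism has competitive ratio $\Omega(\log L)$ on the class.

The first class is 1-sparse, so Theorems 1, 2 and 4 establish the table in Section I. Part (b) makes no claim about mechanisms that keep revising their threshold.

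A species count can be predicted to any fixed relative accuracy when multiplicities are unknown and the sample is large. For the budgeted optimum, a constant loss is unavoidable.

**Theorem 5.** Let $s\le1/2$, $\omega\ge1$ and $\beta<1/(1-1/e+2\sqrt s)$. No algorithm, whatever its running time, returns a $\beta$-forecast with probability $2/3$ on all $\omega$-large unit-weight coverage markets.

The proofs are in Appendices E and F.

## VI. Related Work

### A. Online Budget-Feasible Mechanisms

Singer [4] introduced budget-feasible mechanisms. The online bidding mechanisms of Badanidiyuru et al. [2] and Amanatidis et al. [3] estimate the optimum from a constant fraction of the users. The recent posted-price mechanism of Charalampopoulos et al. [5] spends half of the sequence on sampling and then varies its threshold. These works also treat small markets, but they do not consider false timing reports. Such reports are studied in [1], following Hajiaghayi et al. [6].

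Lemma 4 is the standard analysis of threshold pricing. The passage from a factor $\beta$ to a ratio $\beta+1$ has an offline counterpart in Jalaly and Tardos [7]. Our contribution is the forecast.

### B. Estimation from Samples

Good and Toulmin [8] studied the extrapolation of species counts. The logarithmic gain is due to Valiant and Valiant [9], Orlitsky et al. [10], and Wu and Yang [11]. Lemma 2 and Appendix E adapt the polynomial approximation and moment matching methods of this literature. Theorem 1 is a fairly direct application of them.

Our pruning is the sample-and-prune idea of Kumar et al. [12]. The iteration is in the spirit of parallel algorithms for positive linear programs [13]. Parnas and Ron [14] turn local algorithms into estimators, but they can query the neighbors of a vertex, which a passive sample does not allow. The new step here is Lemma 7, together with an iteration for which it holds.

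## VII. Conclusion

In a large coverage market, a vanishing fraction of the crowd determines the optimum within a factor $2+\varepsilon$, and hence determines a good price for the rest of the campaign. This fails for general submodular functions given by value queries. Two gaps remain. We do not know whether a fraction $O(1/\log\omega)$ suffices for every coverage function. We also do not know where the best factor from a vanishing sample lies between $e/(e-1)$ and 2.

## Appendix

### A. Proof of Lemma 2

Let $q=1-\sigma/D\ge1/2$, and let $\mathcal T_D$ be the Chebyshev polynomial of degree $D$. Define
$$p(u)=\frac{\mathcal T_D(2u/q-1)}{\mathcal T_D(2/q-1)}=\sum_{l=0}^Dp_lu^l .$$
The denominator is at least 1. It is also at least $\frac12(1+2\sqrt{\sigma/D})^D\ge\frac12e^{\sqrt{D\sigma}}$. Hence $p(1)=1$, and $|p|\le2e^{-\sqrt{D\sigma}}$ on $[0,q]$. All roots of $p$ are positive, so
$$\sum_l|p_l|=|p(-1)|\le\mathcal T_D(5)\le10^D .$$

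Since $1-q^l\le\sigma$, we can thin the sample to a $(1-q^l)$-sample $A^{(l)}$. Put $\hat\Phi=\sum_lp_l\Phi(A^{(l)})$. Then $\mathbb E\hat\Phi=\sum_H\alpha_H\,p(q^{|H|})$, while $\Phi(G)=\alpha_\emptyset$. This bounds the bias. The triangle inequality bounds the standard deviation. ∎

### B. Proof of Lemma 5

Before the last addition we have $\rho c(P)\le V(P)<g$, so $P$ is affordable at that point. Thus at the end $V(P)\le\mathrm{OPT}+v_{\max}\le2\,\mathrm{OPT}$.

Reveal membership in $U_1$ in order of identifiers. Call a user a *chance* for task $j$ if it covers $j$ and, at its turn, the scan is running, $j$ is uncovered, and the user would be added if sampled. Let $L_j$ count these chances. By submodularity, $N_j\le L_j$.

Each chance is taken with probability $\sigma$, and a taken chance is the last one for $j$. Therefore
$$\Pr[P\text{ covers }j]=\sigma\,\mathbb EL_j,\qquad\Pr[L_j\ge l]\le(1-\sigma)^{l-1}\Pr[L_j\ge1].$$
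A geometric variable with parameter $\sigma$ has $p$-th moment at most $p!\,\sigma^{-p}$. So
$$\mathbb EL_j^p\le p!\,\sigma^{-p}\Pr[L_j\ge1]\le p!\,\sigma^{-p-1}\Pr[P\text{ covers }j].$$
Multiply by $w_j$ and sum over all tasks. ∎

### C. Proof of Lemma 6

Run the iteration with $A=G$.

*Invariants.* We claim that at all times
$$0<y_j\le1,\qquad0\le y_j\ell_j\le\eta,\qquad 1-\eta/4\le\tau_i:=u_i(f_i^k+\gamma_i^k)\le1 .$$
These hold initially. Assume they hold before a round.

Since $u_if_i^k\le1$, we have $\ell_j^+\le\ell_j/(1-\eta)$. Hence
$$y_j^+\ell_j^+\le\frac{y_j\ell_j(1-y_j\ell_j)}{1-\eta}\le\eta .$$
Next, $(1-\eta)y_j\le y_j^+\le y_j$ gives $(1-k(k+1)\eta)f_i^k\le(f_i^+)^k\le f_i^k$. So $\tilde\tau=u_i((f_i^+)^k+\gamma_i^k)$ lies in $[1-2k^2\eta,1]$. The Newton step then gives
$$0\le1-\tau_i^+=(1-\tilde\tau)^2\le4k^4\eta^2=\eta/4 .$$

*Part (a).* Let $X_i$ be $k/(1-\eta)$ times the sum of the values of $x_i$ at the starts of the $R$ rounds. Form $S$ by adding each survivor to $P$ independently with probability $1-e^{-X_i}$.

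We have $-\ln(1-y_j\ell_j)\le\ell_j/(1-\eta)$. So the final discounts satisfy $y_j^k\ge\exp(-\sum_{i\in A_j}X_i)$, and therefore $\mathbb EV(S)\ge Y$.

To bound the cost, note that $\gamma_if_i^{k-1}\le f_i^k+\gamma_i^k$. This gives $\rho c_ix_i^+\le v_if_ix_i/(1-\eta)$. Also
$$\sum_iv_if_ix_i=\sum_jw_j(1+\theta N_j)y_j^{k+1}\ell_j\le\sum_jw_j(1+\theta N_j)\frac{y_j^k-(y_j^+)^k}{k(1-\eta)^{k-1}} .$$
Sum over the rounds, and use $\sum_i\rho c_i\le M_1$ for the initial rates:
$$\sum_i\rho c_iX_i\le\frac{k\eta\,\theta M_1}{1-\eta}+\frac{\Psi(G)+\theta M_1}{(1-\eta)^{k+1}}\le\Big(1+\frac1k\Big)\Psi(G)+3\theta M_1 .$$

Put $\mu=(1+8/k)Y$. Since $\rho c(P)\le V(P)$, the hypotheses give $\mathbb E[\rho c(S)]\le\mu$ and $g\le\mu$. Every survivor has $\rho c_i\le v_{\max}$, so $\operatorname{Var}(\rho c(S))\le v_{\max}\mu$. Lemma 1(a) now yields
$$Y\le(\mathrm{OPT}+v_{\max})\frac{\mathbb E\max\{g,\rho c(S)\}}g\le\Big(1+\frac1\omega\Big)\mathrm{OPT}\,\frac\mu g\Big(1+\sqrt{3/\omega}\Big).$$
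As $\omega\ge k^4$, it follows that $g\le(1+10/k)\mathrm{OPT}$.

*Part (b).* Use the final discounts, with $y_j=1$ when $N_j=0$. Let $O$ be optimal. Its tasks not covered by $P$ weigh at least $\mathrm{OPT}-V(P)$. Split each of their weights as
$$w_j(1-y_j^{k+1})+w_jy_j^{k+1}.$$
The first parts total at most $(1+1/k)\Psi(G)$. For the second parts, put $\lambda=(4/\eta)^{1/k}$ and distinguish two kinds of users $i\in O$.

If $i\notin G$, or if finally $f_i<\lambda\gamma_i$, then its tasks contribute at most $\lambda\rho c_i$. These users contribute at most $\lambda g$ in total.

Otherwise $f_i\ge\lambda\gamma_i$ throughout, because $f_i$ never increases. Then
$$u_if_i^k\ge\frac{1-\eta/4}{1+\eta/4}\ge1-\eta/2 .$$
So $x_i$ grows by a factor of at least $1+\eta/2$ per round, and finally $x_i\ge1$. Each $j\in\Gamma_i'$ with $\theta N_j\le1$ then has $\ell_j\ge1/2$, and hence $y_j\le2\eta\le1/k$. All such tasks together contribute at most $\mathrm{OPT}/k$. The tasks with $\theta N_j>1$ weigh at most $\theta M_1\le g/k$.

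Altogether, $(1-1/k)\mathrm{OPT}\le(1+1/k)Y+(\lambda+1/k)g$. The claim holds with
$$\beta_k=\frac{(1+1/k)^2+\lambda+1/k}{1-1/k}.$$
This tends to 2, since $\lambda=(64k^4)^{1/k}\to1$. ∎

### D. Proof of Lemma 7

Assume $G\ne\emptyset$, and let $z_i=\mathbf 1[i\in A]$.

*Terms.* A *task term* is a family $(h_j)$ of functions of $z$, and a *user term* is a family $(h_i)$. They are built by the following rules.

- The constant 1 is a task term of size 0, and $(\varphi_j)$ is a task term of size 1.
- Any family of constants in $[0,1]$ indexed by survivors is a user term of size 0.
- The product of two terms of the same kind is a term, and their sizes add.
- A user term $h$ gives the task term $\sum_{i:\,j\in\Gamma_i'}z_ih_i$. A task term $h$ gives the user term $\sum_{j\in\Gamma'_i}(w_j/v_i)h_j$. Either summation increases the size by 1.

Say that a family has *complexity* $K\ge1$ if it is a linear combination of terms of size at most $K$, with absolute coefficients summing to at most $2^K$. The initial variables have complexity 1.

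A sum, a product, a multiplication by a scalar in $[-2,2]$, or either summation at most doubles the complexity. One round uses $O_k(1)$ such operations. So the final family $(1-y_j^k)$ has complexity $K=2^{O_k(R)}=s^{-O_k(1)}$.

*A random tree.* Fix a task term $h$ of size at most $K$. Unfold it into a rooted tree with one non-root node per summation. Task nodes and user nodes alternate. Label the tree from the top, using independent choices:

- the root receives task $j$ with probability $\pi_j=w_jN_j/M_1$;
- a child of task $j$ receives a uniformly random survivor $i$ with $j\in\Gamma_i'$;
- a child of user $i$ receives task $j\in\Gamma_i'$ with probability $w_j/v_i$.

By induction on depth, each user node has law $v_i/M_1$ and each task node has law $\pi$. Expanding the summations gives
$$\sum_jw_jh_j(z)=M_1\,\mathbb E[Q\,\Pi(z)].$$
Here $\Pi$ is a product of at most $K$ factors $z_i$ or $\varphi_j$, indexed by labels of the tree. The weight $Q\ge0$ does not depend on $z$. It is at most a product of at most $K$ numbers $N_j$, indexed by labels of task nodes. By Hölder's inequality, a product of at most $p$ such numbers has expectation at most $M_{p+1}/M_1$.

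*Norm.* Write $z_i=1-(1-z_i)$ and
$$\varphi_j=\int_0^\infty e^{-\xi}\prod_{i:\,j\in\Gamma'_i}\Big(e^{-\theta\xi}+(1-e^{-\theta\xi})(1-z_i)\Big)\,d\xi .$$
Thus $\varphi_j$ is a convex combination of the functions $\mathbf 1[A\cap H=\emptyset]$. These functions are closed under products, so $\|\Pi\|\le2^K$. Summing over the terms gives $\|\Psi\|\le4^KM_{K+1}\le4^KM_{2K+3}$.

*Variance.* Flipping $z_i$ changes $\Pi$ by at most 1. It has no effect unless some task node has its label in $\Gamma_i'$, since a user node labelled $i$ has such a parent. For one task node with label $J$, put
$$\delta_i=M_1\mathbb E\big[Q\,\mathbf 1[J\in\Gamma_i']\big]=\sum_{j\in\Gamma_i'}w_jN_j\,\mathbb E[Q\mid J=j].$$
By the Cauchy–Schwarz inequality,
$$\sum_i\delta_i^2\le v_{\max}\sum_jw_jN_j^3\,\mathbb E[Q^2\mid J=j]=v_{\max}M_1\mathbb E[N_J^2Q^2]\le v_{\max}M_{2K+3}.$$
There are at most $K+1$ task nodes. Consider the vector whose $i$-th entry is the largest effect of $z_i$ on $\Psi$. By the triangle inequality, its Euclidean norm is at most $2^K(K+1)\sqrt{v_{\max}M_{2K+3}}$. The Efron–Stein inequality and $K+1\le2^K$ complete the proof. ∎

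### E. Proof of Theorem 4

*Gadgets for the first class.* A gadget of size $n$ has two states, built from independent Poisson variables. A task of *type* $l\ge1$ has $\mathrm{Poi}(Ll^2)$ users.

- The *off* state has $\mathrm{Poi}(2n/(Ll^2))$ tasks of each odd type $l$. The expected total is $\pi^2n/(4L)$.
- The *on* state has $\mathrm{Poi}(2n/(Ll^2))$ tasks of each even type $l$, and $\mathrm{Poi}(n)$ tasks with exactly one user.

Users depart on arrival. Tasks and users receive random distinct names from sets so large that running out has probability at most $\omega^{-3}$.

The law of the sample is then determined by the numbers of tasks with exactly $r$ sampled users, for $r\ge1$. These numbers are independent Poisson variables. Let $\nu_r$ be the mean in the on state minus the mean in the off state. The total variation distance between the two laws is at most $\sum_r|\nu_r|$.

Put $f(z)=\sum_{r\ge1}\nu_rz^r$ and $\zeta=sL(1-z)$. For $|z|<1$, differentiation and Poisson summation give
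$$f'(z)=ns\sum_{l\in\mathbb Z}(-1)^le^{-l^2\zeta}=ns\sqrt{\pi/\zeta}\,\sum_{l\in\mathbb Z}e^{-\pi^2(l+1/2)^2/\zeta}.$$
We have $\operatorname{Re}(1/\zeta)\ge1/(2sL)$ and $1/(sL)=3\ln\omega$. Therefore
$$|f'(z)|=O\big((n/L)\,\omega^{-3}\,|1-z|^{-1/2}\big).$$
Hardy's inequality [15] states that $\sum_{r\ge0}|b_r|/(r+1)\le\pi\|\sum_rb_rz^r\|_{H^1}$, where the norm is the supremum of the mean modulus on circles $|z|=t<1$. The means of $|1-z|^{-1/2}$ on these circles are bounded. Hence $\sum_r|\nu_r|=O(\omega^{-2})$ whenever $n\le2\omega L$.

*Gadgets for the second class.* A gadget of size $n$ has $\lceil n\rceil$ users. The value of a set is its number of on users, plus the minimum of $10\omega$ and its number of off users.

In the markets below, the expected sample size is at most $3\omega$. Except with probability $e^{-\Omega(\omega)}$, the sample has at most $10\omega$ users. In that case $V(S)=|S|$ on all its subsets, whatever the states.

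*Part (a).* Use one gadget with $n=2\omega L$ and zero costs. Except with probability $e^{-\Omega(\omega)}$, we have $\omega\le\mathrm{OPT}\le10\omega$ in the off state and $\mathrm{OPT}\ge\omega L$ in the on state. A forecast with $\beta<L/10$ would distinguish the states. This contradicts the $O(\omega^{-2})$ bound on their distance.

*Part (b).* Use $J=\lfloor\frac12\log_2L\rfloor$ disjoint gadgets. Gadget $b\in\{1,\dots,J\}$ has size $n_b=2^b\omega\sqrt L\le\omega L$, and its users cost $B/n_b$. In *world* $b$, only gadget $b$ is on.

Except with probability $e^{-\Omega(\omega)}$, world $b$ has $\mathrm{OPT}\ge n_b/2\ge\omega$, and its off gadgets are together worth at most $10\omega$.

If $\rho B>n_b$, no user of gadget $b$ is hired. In any case the value is at most $\rho B+1$, since costs are positive and so at most one winner receives a truncated offer. Hence the fraction of OPT obtained in world $b$ is at most
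$$\frac2{n_b}\Big(10\omega+1+\rho B\,\mathbf 1[\rho B\le n_b]\Big).$$
For each fixed $\rho$, these bounds sum over $b$ to at most 15.

In every world, the law of $\rho$ is within $O(\omega^{-2})$ of its law when all gadgets are off. So in some world, and hence on some $\omega$-large market, the expected fraction is at most $15/J+O(\omega^{-2})$. Since $L\le\omega$, this is $O(1/\log L)$. ∎

### F. Proof of Theorem 5

We use the standard second moment method for planted problems. Fix an integer $h\ge12\omega$ that is large in terms of $s$. Take $m\to\infty$ tasks and $N=\lceil e^{5sm/h}\rceil$ users, each of cost $B/h$.

In the *null* market, each user covers each task independently with probability $1/h$. The *planted* market differs only in $h$ uniformly chosen users. Each task is assigned to exactly one of them, uniformly and independently. So the planted optimum is $m$.

Hoeffding's inequality and $N^he^{-6sm}\to0$ show that, with probability $1-o(1)$, the null optimum lies between $m/2$ and
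$$\big(1-(1-1/h)^h+\sqrt{3s}\big)m\le(1-1/e+2\sqrt s)m .$$
In both markets $v_{\max}\le6m/h$, except with probability at most $N2^{-6m/h}\to0$. So both are $\omega$-large with probability $1-o(1)$. It remains to show that their samples are close in total variation.

With probability at least $0.99$, the sample has $N'\ge sN/2$ users, of whom $p\le2sh$ are planted. Condition on the sampled names and on $p$.

Consider two independent choices of the $p$ planted users that share $r\ge1$ users, and put $x=r/h$. For one task, the null expectation of the product of their likelihood ratios is
$$(1-1/h)^{-r}\big[(1-x)^2+x(1-1/h)\big]\le\exp\Big(\frac r{h-1}-x+x^2-\frac xh\Big)\le e^{2x^2}.$$
For disjoint choices it equals 1. An overlap of size $r$ has probability at most $(p^2/N')^r$, and $r\le2sh$. The $\chi^2$ divergence is therefore at most
$$\sum_{r\ge1}\big(p^2e^{4sm/h}/N'\big)^r\to0 .$$
The two samples are thus within total variation distance $0.01+o(1)$. No algorithm can distinguish them with probability $2/3$, whereas the forecast in the statement would do so. ∎
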